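# Convex minimax optimization as a sequence of least $p$th optimizations with fixed weights: the critical value of $p$

Claude

*Autonomous unpublished manuscript*

The first algorithm of Charalambous and Bandler minimizes the largest of $m$ functions by least $p$th optimizations with a fixed finite $p$, each started at the level of the previous maximum. We ask how far it can be accelerated by weighting the functions and adjoining convex combinations of them, possibly a continuum. The weights are fixed in advance from the linear relations among the functions. The functions are convex and differentiable, their maximum has bounded level sets, and their differences span a space of dimension $n\ge2$. It is shown that a linear rate independent of $m$ can always be obtained if and only if $p>(n-1)/2$. For smaller $p$ the best worst-case number of optimizations needed to halve the error is determined up to logarithmic factors. For $p<(n-3)/2$ it is of order $m^{1/(p+1)}$, so the original unit weights are optimal in order. The construction also gives, on every convex body in $\mathbb R^n$, a measure which is doubling on caps with any prescribed exponent above $(n-1)/2$.

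## 1. Introduction

Charalambous and Bandler (1976) showed that a minimax problem can be solved by a sequence of least $p$th optimizations in which $p$ stays finite. Their Algorithm 1 is a method of centres in the sense of Huard (1967). It converges for every $p>1$, but its speed can deteriorate as the number $m$ of functions grows, and in design problems $m$ is often just the number of sample points. Related methods are due to Polak *et al.* (1992) and to Burke *et al.* (1993), whose iteration bound for the logarithmic objective is linear in $m$.

Three remedies for this kind of dependence are known. The first changes the rule for the level, for example to a root-finding method which approaches the optimum from below (Aravkin *et al.* 2019). The second revises weights on the functions as the computation proceeds (Charalambous 1979, Lee and Sidford 2013). The third leaves the algorithm alone and changes the description of the problem, replacing the sum over the given functions by a volume integral over their convex combinations. This idea underlies the universal barrier of Nesterov and Nemirovskii (1994), and a similar volume estimate is used by Kalai and Vempala (2006). If the differences of the functions span a space of dimension $n$, it makes the rate of Algorithm 1 independent of $m$ for $p>n$, and it fails for $p\le n$ (Lemma 3.2).

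In this paper the limit of the third remedy is found. We construct weights which remove the dependence on $m$ for every $p>(n-1)/2$, and prove that no fixed weights can do so in general for $p\le(n-1)/2$. In the latter range the upper and lower bounds have the same power of $m$. The redundant functions are essential: weighting only the given functions can leave a dependence of order $m^{1/(p+1)}$ already for $n=5$. Redundancy is thus helpful here, whereas it is best known for spoiling central paths (Deza *et al.* 2008).

The exponent $(n-1)/2$ is familiar from the approximation of convex bodies by polytopes (Dudley 1974, Bronshtein and Ivanov 1975). Those results compare a small cap with the whole body. The algorithm requires a single measure which compares every cap with every parallel cap. This is an analogue for caps of the theorem of Vol'berg and Konyagin (1988) on doubling measures, and it is stated separately in § 4.

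## 2. The problem

Let $f_i(\phi)$, $i\in I=\{1,\dots,m\}$, be real functions of $\phi\in\mathbb R^k$, and let

$$M_f(\phi)=\max_{i\in I}f_i(\phi),\qquad \check M=\min_\phi M_f(\phi). \tag{1}$$

We write the functions as

$$f_i(\phi)=\psi(\phi)+a_i^{\mathrm T}x(\phi),\qquad a_i,\ x(\phi)\in\mathbb R^n, \tag{2}$$

where the polytope $K=\operatorname{conv}\{a_1,\dots,a_m\}$ has an interior point, and we speak of a *problem on $K$*.

Every problem has this form, with $\psi=f_1$ and with the components of $x$ a basis of the span of the differences $f_i-f_1$. The dimension of this span is the *rank* of the problem. The polytope records only the linear relations among the functions. A linear problem with $k$ parameters has rank at most $k+1$, however many sample points are used.

### 2.1. *Assumptions*

(*a*) The functions $f_i$ are convex and continuously differentiable.

(*b*) The level sets of $M_f$ are bounded.

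(*c*) We have $n\ge2$, and $p>0$ is constant. The restriction $p>1$ will not be needed.

### 2.2. *Definitions*

For $a\in K$ put $f_a=\psi+a^{\mathrm T}x$. This is a convex combination of the $f_i$, so adjoining it does not change $M_f$.

A *weighting* of $K$ is a finite positive Borel measure $\mu$ on $K$ whose support contains every extreme point. Its least $p$th objective is

$$U_\mu(\phi,\xi)=-\Big[\int_K(\xi-f_a(\phi))^{-p}\,d\mu(a)\Big]^{-1/p},\qquad M_f(\phi)<\xi. \tag{3}$$

Unit masses at $a_1,\dots,a_m$ give the objective of Charalambous and Bandler in this region.

For $x\in\mathbb R^n$ and $a\in K$ let

$$h(x)=\max_{b\in K}b^{\mathrm T}x,\qquad D(x,a)=h(x)-a^{\mathrm T}x\ge0. \tag{4}$$

The function $D$ is positively homogeneous in $x$ and affine in $a$. Define

$$S_q(x)=\int_K(1+D(x,a))^{-q}\,d\mu(a),\qquad R(\mu)=\sup_{x\in\mathbb R^n}\frac{S_p(x)}{S_{p+1}(x)}\in[1,\infty]. \tag{5}$$

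Weightings and the quantities (4) and (5) make sense for any convex body $K$. Finally, let

$$R^*(m,n,p)=\sup_K\ \inf_\mu\ R(\mu), \tag{6}$$

where $K$ ranges over the $n$-dimensional polytopes with at most $m$ vertices and $\mu$ over the weightings of $K$.

Volume is denoted by $|\cdot|$ and the polar of $L$ by $L^\circ$. The positive constants $c,C$ depend only on $n$ and $p$, and $C_n$ depends only on $n$. Their values may change from line to line.

## 3. The weighted algorithm

### 3.1. *Algorithm*

(1) Choose a weighting $\mu$, depending only on $K$ and $p$. Take $\xi^1>\check M$, for example the value of $M_f$ at a non-optimal point, and set $r=1$.

(2) Find an exact minimizer $\check\phi^r$ of $U_\mu(\phi,\xi^r)$ in the set $\{\phi: M_f(\phi)<\xi^r\}$.

(3) Set

$$\xi^{r+1}=M_f(\check\phi^r). \tag{7}$$

(4) Unless $\check\phi^r$ is optimal, increase $r$ by one and return to step 2.

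The error at step $r$ is $\Delta^r=\xi^r-\check M$.

### 3.2. *The main result*

By Lemma 3.1 below, the worst-case factor by which one step multiplies the error is exactly $1-1/R(\mu)$. The worst-case number of optimizations needed to halve the error is therefore of order $R(\mu)$, and $R^*$ measures this number for the best weighting.

*Theorem* 3.1

Let $n\ge2$, $p>0$ and $\kappa=(n-1)/2$. For all sufficiently large $m$, the quantity $R^*(m,n,p)$ lies between the bounds in Table 1. In particular, it is bounded as $m\to\infty$ if and only if $p>(n-1)/2$.

| Value of $p$ | Lower bound | Upper bound |
|---|---|---|
| $p>\kappa$ | $1$ | $C$ |
| $p=\kappa$ | $c\log m$ | $C\log^2m$ |
| $\kappa-1<p<\kappa$ | $c\,m^{1-p/\kappa}$ | $C\,m^{1-p/\kappa}\log^2m$ |
| $p=\kappa-1$ | $c\,m^{1/(p+1)}/\log m$ | $m^{1/(p+1)}$ |
| $p<\kappa-1$ | $c\,m^{1/(p+1)}$ | $m^{1/(p+1)}$ |

Table 1. Bounds for $R^*(m,n,p)$.

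The upper bounds are proved in §§ 3.4 and 3.5 and the lower bounds in § 3.6. The notation $\kappa=(n-1)/2$ is kept throughout.

### 3.3. *Comments*

For $p=2$ the dependence on $m$ can be removed up to rank four, and reduced to a power of $\log m$ at rank five. Apart from logarithms, the best order is $m^{1/5}$ at rank six and $m^{1/3}$ from rank seven onwards. For linear problems with $k$ parameters any $p>k/2$ removes the dependence.

Some restriction on the choice of $\mu$ is needed, since weights computed from the optimal multipliers would already encode the solution. For a given $K$, the problems used for the lower bounds differ only in the common term $\psi$. The bounds therefore remain true if $\mu$ may depend on all the differences $f_i-f_j$.

The theorem counts optimizations, not the work inside them or the work of computing $\mu$. Its lower bounds concern the level rule (7) with fixed weights, and do not apply to the first two remedies of § 1.

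The weightings constructed below have densities. Theorem 3.3 replaces them by finite lists, down to any prescribed tolerance.

### 3.4. *The rate of convergence*

*Lemma* 3.1

Let $\mu$ be a weighting of the polytope $K$.

(i) If $R=R(\mu)<\infty$, then for every problem on $K$ satisfying (*a*) and (*b*) the minimizers in step 2 exist, and $\Delta^{r+1}\le(1-1/R)\Delta^r$.

(ii) For every $x_0\ne0$ there is a linear problem on $K$ satisfying (*a*) and (*b*) for which the minimizers exist, are unique, and give
$$\Delta^{r+1}=\big(1-S_{p+1}(x_0)/S_p(x_0)\big)\Delta^r$$
at every step.

*Proof*

Put
$$J_q(\delta,x)=\int(\delta+D(x,a))^{-q}d\mu=\delta^{-q}S_q(x/\delta).$$
If $\delta=\xi-M_f(\phi)$, then $\xi-f_a(\phi)=\delta+D(x(\phi),a)$. Step 2 therefore minimizes $J_p(\delta,x(\phi))$.

(i) We have $\partial_\delta\log J_p=-pJ_{p+1}/J_p\le-p/(R\delta)$. Hence $J_p(\delta,x)\ge\delta^{-p/R}J_p(1,x)$ for $\delta\le1$. Thus $J_p$ tends to infinity at the boundary of the bounded open set $\{M_f<\xi^r\}$, and a minimizer exists.

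At the minimizer let $\bar a\in K$ be the barycentre of the measure $(\xi^r-f_a(\check\phi^r))^{-p-1}d\mu(a)$. Stationarity says that $\nabla f_{\bar a}(\check\phi^r)=0$. Since $f_{\bar a}$ is convex and $f_{\bar a}\le M_f$, it follows that $f_{\bar a}(\check\phi^r)\le\check M$. With $x=x(\check\phi^r)$ and $\delta=\Delta^r-\Delta^{r+1}$ we obtain

$$\Delta^r\le\xi^r-f_{\bar a}(\check\phi^r)=\frac{J_p(\delta,x)}{J_{p+1}(\delta,x)}. \tag{8}$$

The right-hand side is at most $R\delta$, which proves (i).

(ii) Let $\bar a$ be the barycentre of $(1+D(x_0,a))^{-p-1}d\mu(a)$. It is interior to $K$ because the support of $\mu$ contains every vertex, and
$$1+D(x_0,\bar a)=S_p(x_0)/S_{p+1}(x_0).$$

Take $f_i(\phi)=(a_i-\bar a)^{\mathrm T}\phi$ with $\phi\in\mathbb R^n$. Then $M_f(\phi)=D(\phi,\bar a)$ has bounded level sets and $\check M=0$. Given $\xi>0$, set $\delta=\xi/(1+D(x_0,\bar a))$. At $\phi=\delta x_0$ we have $\xi-f_a(\phi)=\delta(1+D(x_0,a))$. By the choice of $\bar a$, this is a stationary point of the strictly convex function $\int(\xi-f_a)^{-p}d\mu$. It is therefore the unique minimizer, and the next level is $\xi-\delta$. ∎

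The following identity, valid for $D\ge0$ and $t>0$, is checked by differentiating in $t$:

$$p\int_0^t\tau^{p-1}(1+\tau D)^{-p-1}\,d\tau=(t^{-1}+D)^{-p}. \tag{9}$$

We first record what the two standard weightings give. A bound of the order in (i) appears, for fair allocations, in Bertsimas *et al.* (2012).

*Lemma* 3.2

(i) Unit masses at $a_1,\dots,a_m$ give $R\le m^{1/(p+1)}$.

(ii) Volume on a polytope $K$ gives $R\le p/(p-n)$ if $p>n$, and $R=\infty$ if $p\le n$.

*Proof*

(i) Hölder's inequality gives $S_p\le m^{1/(p+1)}S_{p+1}^{p/(p+1)}$. Also $S_{p+1}\ge1$, because $D(x,a_i)=0$ for some $i$.

(ii) Choose $v\in K$ with $D(x,v)=0$. The substitution $a=(1-\tau)v+\tau b$ shows that $S_{p+1}(\tau x)\le\tau^{-n}S_{p+1}(x)$ for $0<\tau\le1$. Now (9) with $t=1$ gives the bound for $p>n$.

If $v$ is the only zero of $D(x,\cdot)$ in $K$, the volume of $\{a\in K:D(x,a)\le t\}$ is proportional to $t^n$ for small $t$. As $\delta\to0$, it follows that $\delta J_{p+1}\to0$ when $p<n$. When $p=n$, the quantity $\delta J_{p+1}$ stays bounded and $J_p\to\infty$. In both cases $J_p/(\delta J_{p+1})\to\infty$. ∎

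### 3.5. *Proofs of the upper bounds*

In the last proof mass was moved towards a vertex $v$ at a cost of $\tau^{-n}$. The plan is to move it towards all the vertices at once by a single positive operator. In a suitable space this operator costs only slightly more than $\tau^{-\kappa}$, and iterating it produces the weighting.

Until the end of Theorem 3.2, $K$ is any convex body in $\mathbb R^n$. Translating $K$ and $\mu$ together does not alter $R(\mu)$, so we place the centroid of $K$ at the origin. Three published inequalities will be used.

(A) A convex body $L$ with centroid at the origin satisfies $|L||L^\circ|\le|B^n|^2$, where $B^n$ is the Euclidean unit ball (Santaló 1949).

(B) A convex body $L=-L$ satisfies $|L||L^\circ|\ge\pi^n/n!$ (Kuperberg 2008, Corollary 1.6).

(C) A convex body $L$ containing the origin satisfies $|\operatorname{conv}(L\cup-L)|\le2^n|L|$ (Rogers and Shephard 1958).

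Write each non-zero $a\in K$ as $a=(1-\rho)\omega$, with $\omega\in\partial K$ and $\rho=\rho(a)\in[0,1)$. Then

$$h(x)\rho(a)\le D(x,a),\qquad da=(1-\rho)^{n-1}\,d\rho\,d\sigma(\omega), \tag{10}$$

where $\sigma$ is a measure on $\partial K$ of total mass $n|K|$.

For a kernel $T(x,a)$ on $\mathbb R^n\times K$, let $\|T\|$ be its norm as an operator from $L^2(K)$ to $L^2(\mathbb R^n)$. This norm is monotone on non-negative kernels. Replacing $x$ by $tx$ multiplies it by $t^{-n/2}$.

The next lemma is closely related to the boundedness of the Hilbert matrix of a convex domain, observed by Bampouras (2026). No novelty is claimed for it, but we include a proof with an explicit constant.

*Lemma* 3.3

$\|e^{-D}\|\le(2\pi)^{n/2}$.

*Proof*

Let $g\in L^2(K)$, and let $F\in L^2(\mathbb R^n)$ have bounded support. The function
$$G(z)=\iint e^{-zD(x,a)}F(x)g(a)\,da\,dx$$
is entire. It is bounded for $\operatorname{Re}z\ge0$ because $D\ge0$.

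For $z=\mathrm it$ the kernel is $e^{-\mathrm ith(x)}e^{\mathrm ita^{\mathrm T}x}$. Plancherel's theorem therefore gives
$$|z^{n/2}G(z)|\le(2\pi)^{n/2}\|F\|_2\|g\|_2$$
on the imaginary axis. The function $z^{n/2}G(z)$ is analytic in the right half-plane, continuous on its closure and of polynomial growth. By the Phragmén–Lindelöf principle the same bound holds at $z=1$. ∎

This estimate alone would lead to the condition $p>n/2$. The remaining half comes from the next lemma.

*Lemma* 3.4

For $0\le\gamma<1/2$ let $T_\pm(x,a)=(h(x)\rho(a))^{\pm\gamma}e^{-D(x,a)}$. Then
$$\|T_+\|\le C_n,\qquad \|T_-\|\le C_n/(1-2\gamma).$$

*Proof*

By (10), $T_+\le D^\gamma e^{-D}\le e^{-D/2}$, and Lemma 3.3 gives the first bound.

For the part of $T_-$ on which $h(x)<2$, the square of the Hilbert–Schmidt norm is at most
$$\int_{2K^\circ}h^{-2\gamma}dx\int_K\rho^{-2\gamma}da\le2^{n+1}|K^\circ|\,\frac{n|K|}{1-2\gamma}\le\frac{C_n}{1-2\gamma},$$
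by (A).

For the other part we use
$$u^{-\gamma}\le1+\gamma\int_0^1t^{-\gamma-1}\mathbf 1[u\le t]\,dt,\qquad u>0, \tag{11}$$
with $u=h(x)\rho(a)$. Fix $t\in(0,1]$ and consider the kernel $\mathbf 1[h\ge2,\ h\rho\le t]\,e^{-D}$. It vanishes unless $\rho\le t/2$. On that layer define the injective map
$$a=(1-\rho)\omega\ \longmapsto\ a'=(1-\rho/t)\omega.$$
By (10), $da\le2^{n-1}t\,da'$. Whenever $h\rho\le t$,
$$D(x,a')=D(x,a)+(\rho/t-\rho)\,\omega^{\mathrm T}x\le D(x,a)+1.$$
The kernel is therefore at most $e^{1-D(x,a')}$. By Lemma 3.3 its norm is at most $C_nt^{1/2}$.

Inserting this in (11) bounds the norm of the second part by
$$C_n\Big(1+\gamma\int_0^1t^{-\gamma-1/2}dt\Big)=\frac{C_n}{1-2\gamma}.\qquad∎$$

For $z$ interior to $K$, let $N(z)$ be the interior of $K\cap(2z-K)$. This is the region introduced by Macbeath (1952), and it is symmetric about $z$. Such regions are a standard tool for covering caps (Bárány and Larman 1988), and Arya *et al.* (2023) combine them with polarity.

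For $0<\tau<1$ and $b$ interior to $K$ define

$$P_\tau(a,b)=\sup_v\frac{\mathbf 1[a\in N(b_v)]}{|N(b_v)|},\qquad b_v=(1-\tau)v+\tau b, \tag{12}$$

where $v$ ranges over the extreme points of $K$. The kernel is lower semicontinuous in $(\tau,a,b)$, and hence measurable. We write $P_\tau g(a)=\int_KP_\tau(a,b)g(b)\,db$.

*Lemma* 3.5

(i) For every $x$ and every interior point $b$,
$$\int_K(1+D(x,a))^{-p-1}P_\tau(a,b)\,da\ge(1+\tau D(x,b))^{-p-1}.$$

(ii) If $K$ is a polytope with at most $m$ vertices, then $\|P_\tau g\|_1\le m\|g\|_1$.

(iii) $\|P_\tau g\|_2\le12^n\tau^{-n/2}\|g\|_2$.

(iv) If $0<\epsilon\le1$ and $\gamma=(1-\epsilon)/2$, then
$$\|\rho^\gamma P_\tau g\|_2\le C_n\epsilon^{-1}\tau^{-\kappa-\epsilon/2}\|\rho^\gamma g\|_2.$$

*Proof*

For (i), choose an extreme point $v$ with $D(x,v)=0$, so that $D(x,b_v)=\tau D(x,b)$. Keep only this $v$ in (12) and apply Jensen's inequality on $N(b_v)$, whose barycentre is $b_v$.

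For (ii), bound the supremum in (12) by the sum.

For the other two parts we claim that

$$P_\tau(a,b)\le(6/\pi)^n\int_{\mathbb R^n}e^{-D(x,a)}e^{-D(\tau x,b)}\,dx. \tag{13}$$

Suppose that $a\in N(b_v)$. Since $2b_v-a\in K$, we have $D(x,a)\le2D(x,b_v)$. Also $D(\tau x,b)\le D(x,b_v)$. The function $D(\cdot,b_v)$ is the gauge of $L=(K-b_v)^\circ$. Hence the integral in (13) is at least
$$\int e^{-3D(x,b_v)}dx=3^{-n}n!\,|L|.$$
The polar of $N(b_v)-b_v$ is $\operatorname{conv}(L\cup-L)$. By (B) and (C), $2^n|L|\,|N(b_v)|\ge\pi^n/n!$. This proves (13).

Part (iii) follows from (13) and two applications of Lemma 3.3. Part (iv) follows from (13), Lemma 3.4 and the identity
$$\rho(a)^\gamma e^{-D(x,a)}e^{-D(\tau x,b)}\rho(b)^{-\gamma}=\tau^\gamma\,T_+(x,a)\,T_-(\tau x,b),$$
since $\gamma-n/2=-\kappa-\epsilon/2$. ∎

The series in the next proof is the iteration of Rubio de Francia (1984).

*Lemma* 3.6

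Let $X$ be a weighted $L^q$ space on $K$, with $1\le q<\infty$, which contains the constants and is contained in $L^1(K)$. Suppose that $0<t\le1$ and that
$$A=p\int_0^t\tau^{p-1}P_\tau\,d\tau$$
has norm at most $B<\infty$ on $X$. Then there is a weighting $\mu$, with a density, such that

$$\int_K(t^{-1}+D(x,b))^{-p}\,d\mu(b)\le2B\,S_{p+1}(x)\quad\text{for all }x. \tag{14}$$

In particular, $R(\mu)\le2B$ if $t=1$.

*Proof*

The series $w=\sum_{j\ge0}(2B)^{-j}A^j\mathbf 1$ converges in $X$. Its sum is integrable, and satisfies $w\ge1$ and $Aw\le2Bw$. Take $d\mu=w\,da$. By Tonelli's theorem and Lemma 3.5 (i),
$$
\begin{aligned}
2B\,S_{p+1}(x)&\ge\int_K(1+D(x,a))^{-p-1}Aw(a)\,da\\
&\ge\int_K w(b)\;p\int_0^t\tau^{p-1}(1+\tau D(x,b))^{-p-1}\,d\tau\,db.
\end{aligned}
$$
By (9), the last expression is the left-hand side of (14). ∎

*Theorem* 3.2

Let $K$ be a convex body in $\mathbb R^n$, $n\ge2$.

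(i) If $p>\kappa$, there is a weighting with $R(\mu)\le C_n\max\{1,(p-\kappa)^{-2}\}$.

(ii) If $p\ge(1+\eta)n/2$ with $\eta>0$, there is a weighting with $R(\mu)\le288^{1+1/\eta}+2(1+1/\eta)$. This bound is also independent of $n$.

(iii) If $0<p\le\kappa$ and $K$ is a polytope with at most $m$ vertices, there is a weighting with $R(\mu)\le C_n\,m^{1-p/\kappa}\log^2m$.

*Proof*

(i) Let $\epsilon=\min\{1,p-\kappa\}$ and $\gamma=(1-\epsilon)/2$, and give $X$ the norm $\|\rho^\gamma g\|_2$. Since $\rho^{-2\gamma}$ is integrable, $X\subset L^1$. By Lemma 3.5 (iv), the operator $A$ with $t=1$ has norm at most
$$\frac{C_n}{\epsilon}\cdot\frac{p}{p-\kappa-\epsilon/2}\le\frac{C_n}{\epsilon}\cdot\frac{2p}{p-\kappa}\le\frac{2nC_n}{\epsilon^2}.$$
Now apply Lemma 3.6.

(ii) Take $X=L^2(K)$ and $t=1/\Lambda$, where $\Lambda=288^{1+1/\eta}$. We have $p-n/2\ge p/(1+1/\eta)$ and $12^n\le144^p$. Lemma 3.5 (iii) therefore gives
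$$\|A\|\le12^n\frac{p}{p-n/2}\,\Lambda^{n/2-p}\le(1+1/\eta)\,2^{-p}.$$
Considering separately the cases $1+D\le\Lambda$ and $1+D>\Lambda$, we see that
$$(1+D)^{-p}\le\Lambda(1+D)^{-p-1}+2^p(\Lambda+D)^{-p}.$$
Integrate this inequality and use (14).

(iii) We interpolate between parts (ii) and (iv) of Lemma 3.5, as in Stein and Weiss (1958). Since $m\ge3$, we may set
$$\epsilon=\frac1{\log m},\qquad\gamma=\frac{1-\epsilon}2,\qquad\theta=\frac p{\kappa+\epsilon}\in(0,1),\qquad\frac1q=1-\frac\theta2.$$
Give $X$ the norm $\|\rho^{\theta\gamma}g\|_q$. The exponent conjugate to $q$ is $2/\theta$, so again $X\subset L^1$.

Let $g\ge0$ have norm one in $X$. Put $g_0=(\rho^{\theta\gamma}g)^q$ and $g_1=\rho^{-\gamma}g_0^{1/2}$. Then $g=g_0^{1-\theta}g_1^\theta$ and $\|g_0\|_1=\|\rho^\gamma g_1\|_2=1$. Hölder's inequality gives $P_\tau g\le(P_\tau g_0)^{1-\theta}(P_\tau g_1)^\theta$. A second application gives
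$$\|P_\tau g\|_X\le\|P_\tau g_0\|_1^{1-\theta}\,\|\rho^\gamma P_\tau g_1\|_2^\theta\le m^{1-\theta}\big(C_n\epsilon^{-1}\tau^{-\kappa-\epsilon/2}\big)^\theta.$$

Since $p-\theta(\kappa+\epsilon/2)=\theta\epsilon/2$, the operator $A$ with $t=1$ has norm at most
$$m^{1-\theta}(C_n/\epsilon)^\theta\,\frac{2(\kappa+\epsilon)}{\epsilon}.$$
Finally, $p/\kappa-\theta\le\epsilon/\kappa\le2\epsilon$, so $m^{1-\theta}\le e^2m^{1-p/\kappa}$. Lemma 3.6 completes the proof. ∎

Theorem 3.2 and Lemma 3.2 (i) give all the upper bounds in Table 1. The next theorem shows that the unweighted algorithm, applied to a longer finite list of functions, achieves the same order down to any prescribed tolerance.

*Theorem* 3.3

Let $\mu$ be a weighting of $K=\operatorname{conv}\{a_1,\dots,a_m\}$ with $R=R(\mu)<\infty$, and let $\eta>0$. There is a finite list of points of $K$, with repetitions and containing all the $a_i$, with the following property. With unit masses on this list, every step on every problem on $K$ satisfying (*a*) and (*b*) obeys
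$$\Delta^{r+1}\le\Big(1-\frac1{2R}\Big)\Delta^r\qquad\text{or}\qquad\Delta^r\le\eta\,\Omega^r,$$
where $\Omega^r=\max_if_i(\check\phi^r)-\min_if_i(\check\phi^r)$.

*Proof*

Normalize $\mu$ to have mass one. It is then a weak limit of normalized counting measures of such lists. The set
$$Z=\{x:\max_{a\in K}D(x,a)\le2R/\eta\}$$
is compact, and the integrands in (5) are continuous and positive on $Z\times K$. Hence some list has $S_p/S_{p+1}\le2R$ throughout $Z$. We use this list from now on. The steps exist by Lemmas 3.1 and 3.2 (i).

The ratio $J_p/J_{p+1}$ increases with $\delta$, because its derivative is
$$(p+1)J_pJ_{p+2}/J_{p+1}^2-p\ge1$$
by the Cauchy–Schwarz inequality. In (8) we may therefore replace $\delta$ by $\delta'=\max\{\delta,\eta\Omega^r/(2R)\}$. Since $\Omega^r=\max_aD(x,a)$, the point $x/\delta'$ lies in $Z$. Thus $\Delta^r\le2R\delta'$, which is the assertion. ∎

### 3.6. *Examples*

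Two families of problems are considered. The first proves the lower bounds of Theorem 3.1. The second shows that redundant functions cannot be dispensed with. In each case Lemma 3.1 (ii) turns the bound on $R$ into a linear problem which is slow at every step.

*Problem* 1

For $0<\zeta\le1$, let the $a_i$ form a maximal subset of the unit sphere of $\mathbb R^n$ with mutual distances at least $\sqrt\zeta$. There are at most $C_n\zeta^{-\kappa}$ such points. For large $m$ choose $\zeta$ so that $C_n\zeta^{-\kappa}=m$. By maximality,
$$1-\zeta/2\le h(u)\le1\quad\text{for every unit vector }u.$$

We show that every weighting $\mu$ of this polytope obeys the lower bounds in Table 1.

Fix $0<\delta\le\zeta$ and put $s=\delta+D(u,a)$. Taking $x=u/\delta$ in (5) gives
$$\int s^{-p}d\mu\le R(\mu)\,\delta\int s^{-p-1}d\mu.$$
Let $\mathbb E$ denote the average over unit vectors $u$. Averaging and exchanging the integrals, we obtain

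$$R(\mu)\ge\inf_{a\in K}\frac{\mathbb E\,s^{-p}}{\delta\,\mathbb E\,s^{-p-1}}. \tag{15}$$

The right-hand side does not involve $\mu$.

Write $a=(1-t)v$, where $v$ is a unit vector and $0\le t\le1$. Put $y=1-v^{\mathrm T}u\in[0,2]$. Then $1-a^{\mathrm T}u=t+(1-t)y$, so

$$\max\{t,y/2\}\le1-a^{\mathrm T}u\le t+y. \tag{16}$$

The area of a spherical cap gives

$$cz^\kappa\le\operatorname{Prob}(y\le z)\le Cz^\kappa,\qquad0<z\le4, \tag{17}$$

and the upper bound holds for all $z>0$.

Suppose first that $p<\kappa$. We always have $\delta\le s\le3$. By (16), $s\ge y/4$ when $y\ge2\zeta$. Integration by parts and (17) give
$$\mathbb E\,s^{-p}\ge3^{-p},\qquad\mathbb E\,s^{-p-1}\le C\Big(\zeta^\kappa\delta^{-p-1}+\int_\zeta^2z^{\kappa-p-2}\,dz\Big).$$
There are three cases.

- If $p<\kappa-1$, take $\delta=\zeta^{\kappa/(p+1)}$. Then $\mathbb E\,s^{-p-1}\le C$, and (15) gives $R(\mu)\ge c\,m^{1/(p+1)}$.
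- If $p=\kappa-1$, take $\delta=\zeta$. Then $\mathbb E\,s^{-p-1}\le C\log m$, and $R(\mu)\ge c\,m^{1/(p+1)}/\log m$.
- If $\kappa-1<p<\kappa$, take $\delta=\zeta$. Then $\mathbb E\,s^{-p-1}\le C\zeta^{\kappa-p-1}$, and $R(\mu)\ge c\,m^{1-p/\kappa}$.

Now let $p=\kappa$. Take $\delta=\zeta$ and put $\beta=\zeta+t\in[\zeta,2]$. By (16), $(\beta+y)/3\le s\le\beta+y$. Integration by parts and (17) now give
$$\mathbb E\,s^{-\kappa}\ge c\int_\beta^4\frac{dz}z=c\log\frac4\beta,\qquad\mathbb E\,s^{-\kappa-1}\le C\int_0^\infty\frac{z^\kappa\,dz}{(\beta+z)^{\kappa+2}}\le\frac C\beta.$$
The concave function $\beta\log(4/\beta)$ takes its least value on $[\zeta,2]$ at $\beta=\zeta$. Hence (15) gives $R(\mu)\ge c\log(4/\zeta)\ge c\log m$.

This completes the proof of Theorem 3.1. ∎

*Problem* 2

Let $n=5$ and $m=2l$ with $l\ge3$. Take for the $a_i$ the two groups of points
$$(j,j^2,0,0,0)\quad\text{and}\quad(0,0,j,j^2,1),\qquad j=1,\dots,l.$$
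They correspond to a response which is quadratic on each of two sampled bands. We claim that, for every $p>0$, every weighting carried by these $m$ points satisfies

$$R(\mu)\ge\tfrac12\,(m/2)^{1/(p+1)}. \tag{18}$$

Let $W$ be the total weight of the heavier group. In the other group some point $j_0$ has weight $w\le W/l$. Put $\lambda=l^{1/(p+1)}$.

Every pair of quadratics in $j$, one for each group, is the restriction of an affine function on $\mathbb R^5$. For $H>0$, choose the affine function which equals $\lambda$ on the heavier group and $1+H(j-j_0)^2$ on the other. Its minimum on $K$ is one, so it has the form $1+D(x,\cdot)$. Letting $H\to\infty$ in (5) gives
$$R(\mu)\ge\frac{w+W\lambda^{-p}}{w+W\lambda^{-p-1}}\ge\frac\lambda2,$$
because $w\le W\lambda^{-p-1}$. This is (18). ∎

For $p>2$, Theorem 3.2 gives the same polytope a weighting with $R(\mu)$ bounded independently of $m$.

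## 4. Doubling measures on caps

The construction has a consequence which does not mention the algorithm. For a convex body $K$, a vector $x\ne0$ and $t>0$, let
$$K(x,t)=\{a\in K:D(x,a)\le t\}$$
be the corresponding cap. Volume satisfies $|K(x,\lambda t)|\le\lambda^n|K(x,t)|$ for $\lambda\ge1$, and the exponent $n$ is attained at a vertex of any polytope. A suitable measure more than halves this exponent.

*Theorem* 4.1

Let $n\ge2$ and $p>(n-1)/2$. Every convex body $K\subset\mathbb R^n$ carries a probability measure $\mu$ such that

$$\mu(K(x,\lambda t))\le C\lambda^p\,\mu(K(x,t))\qquad\text{for all }x\ne0,\ t>0,\ \lambda\ge1, \tag{19}$$

where $C$ depends only on $n$ and $p$. If $0<p<(n-1)/2$, the Euclidean ball carries no such measure, whatever the constant.

*Proof*

Take the weighting of Theorem 3.2 (i), normalized to have mass one, and write $R=R(\mu)$. By rescaling $x$ we may assume that $t=2R$. Outside $K(x,2R)$ we have $1+D>2R$, and hence
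$$S_p(x)\le R\,S_{p+1}(x)\le R\,\mu(K(x,2R))+\tfrac12S_p(x).$$
Therefore
$$\mu(K(x,2R\lambda))\le(1+2R\lambda)^pS_p(x)\le2R\,(3R)^p\lambda^p\,\mu(K(x,2R)),$$
which is (19).

For the unit ball, (19) with a unit vector $x$ and $\lambda t=2$ gives every cap of depth $t\le1$ a mass of at least a constant times $t^p$. The ball has at least $ct^{-(n-1)/2}$ disjoint caps of depth $t$. Letting $t\to0$ forces $p\ge(n-1)/2$. ∎

## 5. Conclusions

Any finite $p>1$ makes the first algorithm of Charalambous and Bandler converge. For convex problems of rank $n$, however, a fixed reformulation can always make its rate independent of the number of functions only if $p>(n-1)/2$, and this condition is sufficient. Below $(n-3)/2$ no such reformulation improves the worst-case order of the original objective. Between these values the optimal power of $m$ falls linearly to zero.

The logarithmic gaps in Table 1 and the case $p=(n-1)/2$ of Theorem 4.1 are left open. The weights are defined by a convergent series of integrals, and no claim is made that they can be computed efficiently.
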